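# Nonparametric Bayesian robustness of convex M-functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet processes with different nonatomic parameters are mutually singular. We show that inferences on finite-dimensional quantities defined by a convex loss are nevertheless stable, with no smoothness assumption on the loss. Let the parameters $\eta_0,\eta_1$ have a density ratio $r$ bounded away from zero and infinity, and let $\theta(P)\in\mathbb R^d$ minimise the expected value of a convex loss. Before or after any sample, the Kullback-Leibler divergence between the two distributions of $\theta(P)$ is at most a universal constant times $\int(r\log r-r+1)\,d\eta_0+d\operatorname{ess\,sup}(r-1-\log r)$. For nonatomic parameters of equal mass, the supremum over functionals has exactly this order, for every $d$ and every sample. The proof rests on a variance inequality for Dirichlet distributions conditioned on linear constraints.

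**Keywords:** Bayesian robustness · Concentration function · Dirichlet process · M-functional.

**Mathematics Subject Classification:** Primary 62F15 · Secondary 62F35, 60G57.

## 1. Introduction

A robust Bayesian analysis asks how much inferences change when the prior varies in a class (Berger, 1994). Ruggeri (2010) posed this question for a random probability $P$ chosen by a Dirichlet process with an uncertain parameter. He compared two processes through the largest divergence between the distributions of a set probability $P(A)$, and computed it from the concentration function of their parameters. He left random functionals for further research.

Functionals are what is usually reported: means, quantiles, regression coefficients and other minimisers of an expected loss (Chamberlain and Imbens, 2003; Lyddon et al., 2018). Their distributions are complicated even for a scalar mean (Cifarelli and Regazzini, 1990). A divergence between them is at most the divergence between the whole processes, a fact used, e.g., by Vashishtha (2026). This gives nothing for distinct nonatomic parameters, because the processes are then mutually singular (Korwar and Hollander, 1973).

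Global bounds are available in transport distances. Nguyen (2016) related such a distance between Dirichlet processes to the one between their base measures, and Catalano and Lavenant (2023) proved that the posteriors merge at rate $1/n$. These bounds control Lipschitz functions of $P$, but not the probability of an arbitrary hypothesis on a functional. Geometric and local sensitivity measures are studied in Saha and Kurtek (2019) and Giordano et al. (2023). We know of no earlier nontrivial divergence bound that holds uniformly over functionals, even over scalar means.

We obtain such a bound and show that its order is exact. Let $r=d\eta_1/d\eta_0$ be bounded away from zero and infinity, and put
$$K=\int(r\log r-r+1)\,d\eta_0,\qquad J=\operatorname{ess\,sup}\,(r-1-\log r).$$
For every minimiser $\theta(P)\in\mathbb R^d$ of an expected convex loss, defined almost surely, and for every sample, the two distributions of $\theta(P)$ have divergence at most $C(K+dJ)$, where $C$ is universal. If the parameters are nonatomic and have the same mass, the supremum over functionals is at least $\max\{K,dJ\}$. In that case $K$ and $J$ are read off the concentration function, which therefore determines the worst-case sensitivity up to a constant factor.

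Section 2 fixes the notation. Section 3 proves the variance inequality on which the upper bound, given in Section 4, depends. The matching lower bound is in Section 5, classes of processes are treated in Section 6, and Section 7 contains some final remarks.

## 2. Definitions

Let $\mathcal X$ be a Polish space with Borel σ-field $\mathcal A$, and let $\eta$ be a finite nonnull measure on it. A gamma process $\gamma$ with parameter $\eta$ gives disjoint sets independent masses, $\gamma(A)$ being gamma distributed with shape $\eta(A)$ and scale 1. Then $P=\gamma/\gamma(\mathcal X)$ is a Dirichlet process with parameter $\eta$, and it is independent of $\gamma(\mathcal X)$. Given a sample $Z_1,\dots,Z_n$, the parameter becomes $\eta+\nu$, with $\nu=\sum_i\delta_{Z_i}$ (Ferguson, 1973).

Fix two parameters $\eta_0,\eta_1$ and an arbitrary sample of size $n\ge0$. For $0\le t\le1$, let $\eta_t=(1-t)\eta_0+t\eta_1$, and let $\Pi_t$ be the law of the Dirichlet process with parameter $\eta_t+\nu$.

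**Definition 2.1** Let $\rho:\mathbb R^d\times\mathcal X\to\mathbb R$ be convex in its first argument and measurable in the second. Suppose that $\rho(\theta,\cdot)$ is $P$-integrable for all $\theta$ and that $\theta\mapsto\int\rho(\theta,x)P(dx)$ attains its minimum. The minimiser of least Euclidean norm, $\theta(P)$, is called a *convex M-functional of dimension $d$*. When it is defined $\Pi_t$-a.s., its distribution is denoted by $\Pi_t^\theta$.

The loss $\|\theta\|^2/2-\theta\cdot\psi(x)$ gives the linear functional $\int\psi\,dP$. Other examples are quantiles and the coefficients of least squares, logistic and quantile regression, with or without a convex penalty such as the lasso.

We write $\mathrm{KL}(Q_0,Q_1)=\int\log(dQ_0/dQ_1)\,dQ_0$, which is $\infty$ unless $Q_0\ll Q_1$. This divergence does not increase under measurable maps and is jointly lower semicontinuous under weak convergence. In terms of densities, it is the limit of $-t^{-1}\log\int q_0^{1-t}q_1^t$ as $t\downarrow0$. See van Erven and Harremoës (2014) for these facts.

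**Definition 2.2** Let $\mathcal D_d(\Pi_0,\Pi_1)=\sup_\theta\mathrm{KL}(\Pi_0^\theta,\Pi_1^\theta)$, where $\theta$ ranges over the convex M-functionals of dimension $d$ that are defined a.s. under both laws.

Restricting the supremum to $\theta(P)=P(A)$, $A\in\mathcal A$, gives the distance $d_{\rm KL}$ of Ruggeri (2010).

**Definition 2.3** Let $\iota(x)=x-1-\log x$, with $\iota(0)=\iota(\infty)=\infty$, and
$$J=\sup\{\iota(\eta_1(A)/\eta_0(A)):\ \eta_0(A)+\eta_1(A)>0\}.$$
Let $K=\int(r\log r-r+1)\,d\eta_0$ if $\eta_1$ has a density $r$ with respect to (w.r.t.) $\eta_0$, and $K=\infty$ otherwise.

Thus $J<\infty$ exactly when $r$ exists and its essential bounds $r^-\le r^+$ lie in $(0,\infty)$. In that case $J=\max\{\iota(r^-),\iota(r^+)\}$.

Suppose that both parameters have mass $\beta$. The *concentration function* (c.f.) of $\eta_1$ w.r.t. $\eta_0$ (Cifarelli and Regazzini, 1987) is $\varphi(x)=\int_0^xr^\uparrow$, $0\le x\le\beta$. Here $r^\uparrow$ is the nondecreasing rearrangement, under $\eta_0$, of the density of the absolutely continuous part of $\eta_1$. When $\varphi(\beta)=\beta$,
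$$K=\int_0^\beta\varphi'\log\varphi'\,dx,\qquad J=\max\{\iota(\varphi'(0+)),\ \iota(\varphi'(\beta-))\}.\tag{1}$$

Throughout, $C$ and the constants implied by $O(\cdot)$ are universal, and $C$ may change from line to line.

## 3. Dirichlet Distributions on a Polytope

Let $\Psi$ be an $m\times k$ matrix of rank $m<k$ whose first row consists of ones. Let $s\in\mathbb R^m$ lie outside the span of any $m-1$ columns, and suppose that
$$\mathcal P=\{p\in(0,\infty)^k:\Psi p=s\}$$
is nonempty. For $a\in(0,\infty)^k$, let $\mu$ be the probability on $\mathcal P$ with density proportional to $\prod_jp_j^{a_j-1}$. In this section, expectations refer to $\mu$.

At each point of the compact closure $\bar{\mathcal P}$, the columns with $p_j>0$ span $\mathbb R^m$. The vanishing coordinates are therefore part of an affine coordinate system on $\mathcal P$. Hence $\mu$ is well defined, and all polynomials in the $\log p_j$ are integrable.

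For independent gamma variables $p_j$ with small shapes $a_j$, the variance of $\sum_ja_jh_j\log p_j$ is close to $\sum_jh_j^2$. We shall show that conditioning on $\Psi p=s$ removes an amount of variance which does not grow with $k$. The argument is of Cramér-Rao type. It uses a vector field that rescales the logarithms of the small coordinates while preserving the constraints.

### 3.1 Notation

Products, powers, absolute values and inequalities of vectors are taken coordinatewise. We write $\sum x$ for the sum of the coordinates of $x$, $\|x\|$ for its Euclidean norm and $[x]$ for the corresponding diagonal matrix. The vector of ones is $\mathbf 1$, and $\mathbf 1_j$ is the $j$th basis vector. We assume that $\|a\|\le c_0$, where the universal constant $c_0\le1$ will be chosen in Lemma 3.3.

For $e\in\mathbb R^k$, let $\partial_e=\sum_je_jp_j\,\partial/\partial p_j$. The directions tangent to $\mathcal P$ at $p$ form the space $\mathcal T=\ker(\Psi[p])$. The orthogonal projection on $\mathcal T^\perp$ is
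$$L=[p]\Psi^\top(\Psi[p]^2\Psi^\top)^{-1}\Psi[p].$$
Put $\ell_j=L_{jj}$ and $S_{ij}=L_{ij}^2$. Then
$$0<\ell\le1,\qquad\sum\ell=m,\qquad S\mathbf 1=\ell,\qquad S_{ij}\le\ell_i\ell_j,\qquad|Lx|\le\|x\|\sqrt\ell,$$
and differentiation gives
$$\partial_eL=[e]L+L[e]-2L[e]L,\qquad\partial_e\ell=2\ell e-2Se.\tag{2}$$
The leverages $\ell_j$ and this calculus are standard in interior point methods; see Vaidya (1996).

Let $u=L(\mathbf 1-2\ell)$. We measure the size of the coordinates by the positive vector $\sigma$ which solves
$$\sigma^2=\ell+u^2+\tfrac12S\sigma^2.\tag{3}$$
It is given by a Neumann series, since the row sums of $S$ are at most 1. Set
$$\omega=\sigma+\sigma^2,\qquad w=\log(1+1/\sigma).$$
From (3) and the Cauchy-Schwarz inequality,
$$\ell\le\sqrt\ell\le\sigma,\quad|u|\le\sigma,\quad S\sigma^2\le2\sigma^2,\quad S\sigma\le\sqrt{2\ell}\,\sigma,\quad S\omega\le4\sigma^2.\tag{4}$$
We also need the inner product $\langle x,y\rangle_\omega=\sum\omega xy$. For this inner product, the orthogonal projection with kernel $\mathcal T$ is
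$$\tilde L=[p/\omega]\Psi^\top(\Psi[p^2/\omega]\Psi^\top)^{-1}\Psi[p].$$

Let $\mathcal F$ be the algebra generated by the functions $\sqrt{p_j}$ and $\log p_j$ and by the functions that are smooth near $\bar{\mathcal P}$. It is closed under $p_j\partial/\partial p_j$, and its members are integrable.

The matrix $\Psi[p]^2\Psi^\top$ is invertible on $\bar{\mathcal P}$, so $L_{ij}/(p_ip_j)$ is smooth there and $\ell_j/p_j^2$ is positive. By (3), $\sigma^2$ is smooth, and $\sigma_j/p_j$ and $\omega_j/p_j$ extend to smooth positive functions. Consequently, the entries of $L$, $\tilde L$, $\sigma^{1/2}$ and $w$ belong to $\mathcal F$.

### 3.2 Integration by parts

Call $z\in\mathcal F^k$ a *tangent field* if $z\in\mathcal T$ at every point of $\mathcal P$. Then $Ae=ze+\partial_ez$ defines an operator $A:\mathcal T\to\mathcal T$, and we put
$$\operatorname{div}z=\operatorname{tr}A+\sum(a-1)z.$$
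Let $e^j=(I-L)\mathbf 1_j\in\mathcal T$. For any $q\in\mathcal F^k$, put $\tau(q)=\sum_j\partial_{e^j}q_j$.

**Lemma 3.1** For a tangent field $z$, $f\in\mathcal F$ and $q\in\mathcal F^k$,
$$E(f\operatorname{div}z)=-E\,\partial_zf,\qquad E(\operatorname{div}z)^2=E\Big\{\operatorname{tr}A^2+\sum(a-1)z^2\Big\},\tag{5}$$
$$E\Big\{\tau(q)+\sum(a-La-\ell-u)\,q\Big\}=0.\tag{6}$$

*Proof* The vector field $X=pz$ on $\mathcal P$ has derivative $pAe$ in the direction $pe$. Thus $\operatorname{div}z=\nabla\cdot X-X\cdot\nabla V$, where $V=-\sum(a-1)\log p$.

Take a smooth $\chi$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and let $\chi_\varepsilon=\prod_j\chi(p_j/\varepsilon)$. The divergence theorem gives $E(\chi_\varepsilon\operatorname{div}z)=-E\,\partial_z\chi_\varepsilon$. Since $|\partial_z\chi_\varepsilon|\le C\sum_j|z_j|1\{p_j\le2\varepsilon\}$, dominated convergence yields $E\operatorname{div}z=0$.

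Applying this to $fz$ proves the first identity in (5). The second is the usual integrated Bochner identity. Indeed,
$$X\cdot\nabla(\nabla\cdot X)-\nabla\cdot\{(X\cdot\nabla)X\}=-\operatorname{tr}A^2,\qquad\nabla^2V(X,X)=\sum(a-1)z^2.$$
Hence the tangent field $(\operatorname{div}z)z-Az$ has divergence $(\operatorname{div}z)^2-\operatorname{tr}A^2-\sum(a-1)z^2$.

For (6), take $v=Lq$ and $z=q-v$. By (2), $\partial_ev-ev$ lies in the range of $L$, so $Ae=(I-L)\{(z-v)e+\partial_eq\}$. It follows that $\operatorname{tr}A=\sum(1-\ell)(z-v)+\tau(q)$ and
$$\operatorname{div}z=\tau(q)+\sum(a-\ell)q-\sum(a+1-2\ell)\,Lq.$$
The symmetry of $L$ gives (6). ■

### 3.3 The size of the coordinates

**Lemma 3.2** For $e\in\mathcal T$ and every $j$,
$$\partial_eu_j=e_ju_j+O\big(\sqrt{\ell_j}\,\|\sigma e\|\big),\qquad\partial_e\log\sigma_j=e_j+O(\|\sigma e\|).$$

*Proof* We have $(Se)^2\le\ell\,Se^2$. Moreover, $Se^2\le\|\sigma e\|^2\ell$ and $\sum Se^2=\sum\ell e^2\le\|\sigma e\|^2$. Hence
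$$|Se|\le\|\sigma e\|\,\ell,\qquad\|Se\|\le\|\sigma e\|,\qquad\|\partial_e\ell\|\le4\|\sigma e\|.$$
Since $Le=0$, Equation (2) gives $\partial_eu=eu-2L(\ell e+ue+\partial_e\ell)$. This proves the first claim.

Put $\zeta=\partial_e\sigma^2-2e\sigma^2$. Differentiating (3) gives $\zeta=\frac12S\zeta+\xi$, where
$$\xi_j=-2(Se)_j+2u_j(\partial_eu_j-e_ju_j)+2\sum_iS_{ij}\sigma_i^2e_i-2\sum_le_lL_{lj}\sum_i\sigma_i^2L_{ij}L_{il}.$$
Each of the four terms is $O(\sqrt{\ell_j}\,\sigma_j\|\sigma e\|)$. For the first two, this follows from the preceding bounds. For the third, use $\sigma_i|e_i|\le\|\sigma e\|$ and $S\sigma\le\sqrt{2\ell}\,\sigma$. In the fourth, the inner sum is at most $2\sigma_j\sigma_l$ in absolute value by (4), and $\sum_l\sigma_l|e_lL_{lj}|\le\|\sigma e\|\sqrt{\ell_j}$.

Finally, $\frac12S(\sqrt\ell\,\sigma)\le\frac12S\sigma\le2^{-1/2}\sqrt\ell\,\sigma$. Summing the Neumann series gives $|\zeta|\le C\|\sigma e\|\sqrt\ell\,\sigma$. Division by $2\sigma^2$ proves the second claim. ■

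**Lemma 3.3** If $c_0$ is a sufficiently small universal constant, then, for every fixed $g\in[0,1]^k$,
$$E\sum g\,(\sigma^{1/2}+\sigma^2)\le C\Big(\sum ag+m\Big).$$

*Proof* The coordinates of $e^j$ lie in $[-1,1]$, the $j$th one equals $1-\ell_j$, and $\|\sigma e^j\|\le3\sigma_j$ by (4). Also, $a\le c_0$ and $|La|\le c_0\sqrt\ell$. For every $x\in[0,1]^k$ we have $Sx\le\ell$, so (3) implies
$$\sum x\sigma^2\le m+\sum xu^2+\tfrac12\sum\ell\sigma^2.\tag{7}$$
Define the finite quantities
$$Y_0=E\sum\ell\sigma^2,\qquad Y_1=E\sum g\sigma^{1/2},\qquad Y_2=E\sum g\sigma^2.$$
We apply (6) three times. The constants below do not depend on $c_0\le1$.

First take $q=\ell u$. Since $\partial_{e^j}\ell_j=O(\ell_j)$ and $\partial_{e^j}u_j=O(\sigma_j)$, we get
$$E\sum\ell u^2\le C\,E\sum\ell\sigma\le C\sqrt{mY_0}.$$
Inequality (7) with $x=\ell$ then gives $Y_0\le Cm$.

Next take $q=g\sigma^{1/2}$. By Lemma 3.2, $\tau(q)=\frac12\sum q+O(\sum q\sigma)$. As $\sum aq\ge0$, Equation (6) and Hölder's inequality give
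$$Y_1\le C\,E\sum g\sigma^{3/2}\le C\,Y_1^{1/3}Y_2^{2/3}.$$
Thus $Y_1\le CY_2$.

Finally take $q=g(1+u)$, for which $\tau(q)=\sum gu+O(\sum g\sqrt\ell\,\sigma)$. The terms $\sum gu$ cancel in (6), leaving
$$E\sum gu^2\le\sum ag+2c_0E\sum g\sigma+C\,E\sum g\sqrt\ell\,\sigma\le\sum ag+2c_0(Y_1+Y_2)+C\sqrt{mY_2}.$$
Using (7) with $x=g$, we obtain $Y_2\le\sum ag+Cm+Cc_0Y_2+C\sqrt{mY_2}$. The lemma follows on choosing $c_0$ so that $Cc_0\le1/2$. ■

### 3.4 The variance inequality

**Theorem 3.4** Let $\|a\|\le c_0$, $h\in[-1,1]^k$ and $T=\sum ah\log p$. Then
$$\operatorname{Var}T\ \ge\ \sum h^2-C\Big(\sum ah^2+m\Big).$$

*Proof* Put
$$v=\tilde L(hw),\qquad z=hw-v,\qquad y=z-h,\qquad M=\sum\omega(h^2+v^2+y^2).$$
The field $z$ is tangent, and $\sum\omega(z^2+v^2)=\sum\omega h^2w^2$ by orthogonality. Since $\omega(1+w^2)\le C(\sigma^{1/2}+\sigma^2)$, Lemma 3.3 with $g=h^2$ gives
$$EM\le C\Big(\sum ah^2+m\Big).\tag{8}$$

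We first compute the derivative of $z$. For $e\in\mathcal T$, Lemma 3.2 and $\sigma_j|e_j|\le\|\sigma e\|$ show that
$$\partial_ew_j=-e_j+O(\|\sigma e\|),\qquad\partial_e\log(p_j/\omega_j)=O(\|\sigma e\|).$$
The vector $v$ has the form $[p/\omega]\Psi^\top\lambda(p)$, so $\partial_ev-v\,\partial_e\log(p/\omega)$ lies in the range of $\tilde L$. Therefore $Ae$ differs from $ye+Re$ by an element of that range, where $R$ is linear and
$$|(Re)_j|\le C(|h_j|+|v_j|)\,\|\sigma e\|.\tag{9}$$
At each $p$, extend the rows of $R$ from $\mathcal T$ to $\mathbb R^k$ so that (9) is preserved. The extension enters only pointwise identities and is never differentiated. Put
$$B=(I-\tilde L)R-\tilde L[y].$$
Since $Ae\in\mathcal T=\ker\tilde L$, we have
$$Ae=([y]+B)e,\qquad\partial_ez=(B-[h])e,\qquad e\in\mathcal T.$$
The matrix $[y]+B=(I-\tilde L)([y]+R)$ maps $\mathbb R^k$ into $\mathcal T$, so its square has the same trace as $A^2$. Also, $\tau(y^2)=2\operatorname{tr}\{[y](B-[h])(I-L)\}$. Hence
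$$\operatorname{tr}A^2=\sum y^2+2\operatorname{tr}([y]B)+\operatorname{tr}B^2,\tag{10}$$
$$\tau(y^2)=-2\sum(1-\ell)yh+2\operatorname{tr}([y]B)-2\operatorname{tr}(L[y]B).\tag{11}$$

Now expand $E(T-ET+\operatorname{div}z)^2\ge0$ and use (5). Since $\partial_zT=\sum ahz$ and $2hz-z^2=h^2-y^2$,
$$\operatorname{Var}T\ge\sum ah^2+E\Big\{\sum z^2-\operatorname{tr}A^2-\sum ay^2\Big\}.$$
By (6) with $q=y^2$, we may replace $-\sum ay^2$ by $\tau(y^2)-\sum(La+\ell+u)y^2$ under the expectation. Insert (10) and (11). The terms $\operatorname{tr}([y]B)$ cancel, and $z^2-y^2-2yh=h^2$, so
$$\operatorname{Var}T\ge\sum(1+a)h^2+E\Big\{2\sum\ell yh-\sum(La+\ell+u)y^2-\operatorname{tr}B^2-2\operatorname{tr}(L[y]B)\Big\}.\tag{12}$$

The two sums in braces are $O(M)$ by (4). For the traces, we use the Hilbert-Schmidt norm associated with $\langle\cdot,\cdot\rangle_\omega$, namely $\|B\|_{\rm HS}^2=\sum_{i,j}\omega_iB_{ij}^2/\omega_j$.

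By (9), $\sum_jR_{ij}^2/\sigma_j^2\le C(h_i^2+v_i^2)$. As $\sigma^2\le\omega$, this gives $\|R\|^2_{\rm HS}\le CM$. Next, $\tilde L=\tilde LL$, so
$$\|\tilde L\mathbf 1_j\|_\omega^2\le\|L\mathbf 1_j\|_\omega^2=(S\omega)_j\le4\omega_j^2.$$
Thus both $\|\tilde L[y]\|^2_{\rm HS}$ and $\|L[y]\|^2_{\rm HS}$ are at most $4M$. Since $I-\tilde L$ is a contraction for $\|\cdot\|_\omega$, we get $\|B\|_{\rm HS}^2\le CM$. Both traces in (12) are therefore $O(M)$, and (8) completes the proof. ■

## 4. Distance Between Distributions of Functionals

We now turn Theorem 3.4 into a log-convexity property. This form is convenient because, by Hölder's inequality, it is preserved under sums and integrals.

**Lemma 4.1** Let $a(t)=a+tb\in(0,\infty)^k$ for $0\le t\le1$. Under $E_{a(t)}$, let $\gamma_1,\dots,\gamma_k$ be independent gamma variables with shapes $a_j(t)$ and scale 1. Suppose that $\Phi\in C^2[0,1]$ satisfies
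$$\Phi''(t)\ge\sum_j\frac{b_j^2}{a_j(t)}+d\max_j\frac{b_j^2}{a_j(t)^2}.\tag{13}$$
Then, for every $d\times k$ matrix $\Psi$ and every bounded measurable $G:\mathbb R^d\to(0,\infty)$, the function $t\mapsto\log E_{a(t)}G(\Psi\gamma)+C\Phi(t)$ is convex.

*Proof* Write each $\gamma_j$ as a sum of many independent gamma variables of equal shape, and repeat the corresponding column of $\Psi$. This changes neither the expectation nor the right side of (13). We may therefore assume that $k>d+1$ and $\|a(t)\|\le c_0$ for all $t$.

Add a first row of ones to $\Psi$, delete redundant rows and redefine $G$ accordingly. The matrix now has full row rank $m\le d+1$. Up to a constant depending only on $\Psi$, the density of $\Psi\gamma$ is
$$f_t(s)=\frac{e^{-s_1}}{\prod_j\Gamma(a_j(t))}\int_{\{p>0:\,\Psi p=s\}}\prod_jp_j^{a_j(t)-1}\,dp.$$
For almost every $s$, the domain of integration is either empty or as in Section 3. In the second case,
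$$\frac{\partial^2}{\partial t^2}\log f_t(s)=\operatorname{Var}_\mu\Big(\sum b\log p\Big)-\sum_jb_j^2\,(\log\Gamma)''(a_j(t)),$$
where $\mu$ has parameter $a(t)$.

Apply Theorem 3.4 with $h$ proportional to $b/a(t)$ and $\max_j|h_j|=1$, the case $b=0$ being trivial. Since $(\log\Gamma)''(x)\le x^{-2}+x^{-1}$, the terms $\sum b^2/a(t)^2$ cancel, and the second derivative is at least $-C\Phi''(t)$. Thus $e^{C\Phi(t)}f_t(s)$ is log-convex in $t$, and so is its integral against $G$. ■

**Theorem 4.2** There is a universal constant $C$ with the following property. Let $\eta_0,\eta_1$ be finite nonnull measures with $J<\infty$. For every sample and every convex M-functional $\theta$ of dimension $d$, defined a.s. under $\Pi_0$ and $\Pi_1$,
$$\mathrm{KL}(\Pi_0^\theta,\Pi_1^\theta)\le C\,(K+dJ).\tag{14}$$
If $0<t<1$ and $\theta$ is also defined $\Pi_t$-a.s., then, for every Borel set $H\subset\mathbb R^d$,
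$$\Pi_t^\theta(H)\le e^{Ct(K+dJ)}\,\Pi_0^\theta(H)^{1-t}\,\Pi_1^\theta(H)^t.\tag{15}$$

*Proof* Put $r_t=1-t+tr$, $r^\pm_t=1-t+tr^\pm$ and
$$\Phi(t)=\int r_t\log r_t\,d\eta_0-d\log r_t^--d\log r_t^+.$$
By convexity of $\Phi$,
$$(1-t)\Phi(0)+t\Phi(1)-\Phi(t)\le t\{\Phi(1)-\Phi(0)-\Phi'(0)\}\le t(K+2dJ).\tag{16}$$

*Step 1: a smooth problem on a finite partition.* Let $A_1,\dots,A_k$ be a measurable partition of $\mathcal X$, and discard the cells that are null for $\eta_0+\nu$. Put $a_j(t)=(\eta_t+\nu)(A_j)$ and $b_j=\eta_1(A_j)-\eta_0(A_j)$. The Cauchy-Schwarz inequality and the monotonicity of $x\mapsto(x-1)/(1-t+tx)$ give
$$\sum_j\frac{b_j^2}{a_j(t)}\le\int\frac{(r-1)^2}{r_t}\,d\eta_0,\qquad\frac{|b_j|}{a_j(t)}\le\max_\pm\frac{|r^\pm-1|}{r_t^\pm}.$$
So (13) holds, and it still holds if a nonnegative vector is added to $a(t)$.

Let $\rho_1,\dots,\rho_k$ be smooth and strongly convex. Let $W$ be a Gaussian vector with density $G$, independent of the variables $\gamma_j=\gamma(A_j)$. Consider
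$$\hat\theta=\arg\min_\theta\Big\{\sum_j\gamma_j\rho_j(\theta)-W\cdot\theta\Big\}.$$
The random linear term and the following change of variables are borrowed from objective perturbation (Chaudhuri et al., 2011). Given $\gamma$, the map $\theta\mapsto\sum_j\gamma_j\nabla\rho_j(\theta)$ is a diffeomorphism of $\mathbb R^d$ which sends $\hat\theta$ to $W$. Hence $\hat\theta$ has density
$$f_t(\theta)=E_{a(t)}\Big\{\det\Big(\sum_j\gamma_j\nabla^2\rho_j(\theta)\Big)\,G(\Psi_\theta\gamma)\Big\},$$
where $\Psi_\theta$ has columns $\nabla\rho_j(\theta)$.

Write each Hessian as a sum of positive semidefinite matrices of rank one. By the Cauchy-Binet formula, the determinant is a polynomial $\sum_\kappa c_\kappa(\theta)\prod_j\gamma_j^{\kappa_j}$, homogeneous of degree $d$, with $c_\kappa(\theta)\ge0$. Therefore
$$f_t(\theta)=\sum_\kappa c_\kappa(\theta)\Big\{\prod_j\prod_{i=0}^{\kappa_j-1}(a_j(t)+i)\Big\}\,E_{a(t)+\kappa}\,G(\Psi_\theta\gamma).$$
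The product in braces has $d$ factors, so its logarithm has second derivative at least $-\Phi''(t)$. Lemma 4.1 applies to the last factor. Thus $e^{C\Phi(t)}f_t(\theta)$ is log-convex in $t$, and (16) gives
$$f_t\le e^{Ct(K+dJ)}f_0^{1-t}f_1^t.$$

Integrating and letting $t\downarrow0$ proves (14) for $\hat\theta$. By Hölder's inequality we also have, for every bounded continuous $F\ge0$,
$$\int Ff_t\le e^{Ct(K+dJ)}\Big(\int Ff_0\Big)^{1-t}\Big(\int Ff_1\Big)^t.\tag{17}$$

*Step 2: approximation.* Choose a sequence $c_1,c_2,\dots$ of smooth convex functions which is dense among the real convex functions on $\mathbb R^d$ under locally uniform convergence. Let $j_N(x)$ be the first $j$ such that $\sup_{\|\theta\|\le N}|\rho(\theta,x)-c_j(\theta)|\le1/N$. Choose $k_N$ with $(\eta_0+\eta_1+\nu)\{j_N>k_N\}\le2^{-N}$. Set $\rho_N(\cdot,x)=c_{j_N(x)}$ if $j_N(x)\le k_N$, and $\rho_N(\cdot,x)=0$ otherwise.

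By the Borel-Cantelli lemma, $\rho_N(\cdot,x)\to\rho(\cdot,x)$ for $x$ outside a fixed set to which $P$ gives zero mass a.s. Moreover, $|\rho_N|\le|\rho|+1$ when $\|\theta\|\le N$. Hence, a.s., $\int\rho_N(\theta,x)P(dx)\to\int\rho(\theta,x)P(dx)$ for all $\theta$.

For $\varepsilon>0$ and an independent standard Gaussian $W$, let $\theta_{N,\varepsilon}$ minimise
$$\int\rho_N(\theta,x)P(dx)+\varepsilon\|\theta\|^2-\frac{W\cdot\theta}{N\gamma(\mathcal X)}.$$
After multiplication by $\gamma(\mathcal X)$, this is a problem of the kind treated in Step 1. Pointwise convergence of real convex functions is locally uniform. So, as $N\to\infty$, $\theta_{N,\varepsilon}$ converges a.s. to the unique minimiser $\theta_\varepsilon$ of $\int\rho\,dP+\varepsilon\|\theta\|^2$. As $\varepsilon\downarrow0$, $\theta_\varepsilon$ converges to the minimiser of least norm, $\theta(P)$.

Lower semicontinuity carries (14) through both limits. Inequality (17) also passes to the limit. Approximating $1_H$ by continuous functions with values in $[0,1]$, in $L^1(\Pi_0^\theta+\Pi_t^\theta+\Pi_1^\theta)$, gives (15). ■

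The same bounds hold for every measurable function of $\theta(P)$, such as a correlation computed from moments or the set of variables selected by the lasso. Inequality (14) also bounds the squared Hellinger and total variation distances.

## 5. Comparing Prior and Posterior Distances

Both terms in (14) are needed, however many observations are taken.

**Theorem 5.1** Let $\eta_0$ and $\eta_1$ be nonatomic, with the same mass $\beta$. For every $d\ge1$, every $n\ge0$ and every sample,
$$\max\{K,\,dJ\}\le\mathcal D_d(\Pi_0,\Pi_1)\le C\,(K+dJ).$$
The lower bound holds with the supremum restricted to bounded linear functionals. Moreover, $d_{\rm KL}(\Pi_0,\Pi_1)\ge J$.

*Proof* The upper bound is Theorem 4.2 when $J<\infty$, and it is trivial otherwise.

Take a set $A$ with $\eta_0(A)+\eta_1(A)>0$ and put $c=\eta_1(A)/\eta_0(A)$. Removing the sample points from $A$ does not change $c$. If $c$ is $0$ or $\infty$, then $P(A)$ vanishes a.s. under one law and is positive a.s. under the other, so the divergence is infinite.

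Otherwise, for small $x>0$, Lyapunov's convexity theorem gives disjoint sets $A_1,\dots,A_d\subset A$ with $\eta_0(A_i)=x$ and $\eta_1(A_i)=cx$. A gamma variable with shape $cx$ is below $e^{-y/x}$ with probability tending to $e^{-cy}$ as $x\downarrow0$, for $y>0$. Also, $x\log\gamma(\mathcal X)\to0$. Thus the variables $-x\log P(A_i)$ converge jointly in distribution to independent exponentials, with rate 1 under $\Pi_0$ and rate $c$ under $\Pi_1$.

The divergence between these limits is $d\,\iota(c)$. By lower semicontinuity, $\mathcal D_d\ge dJ$, and the case $d=1$ gives $d_{\rm KL}\ge J$.

It remains to prove that $\mathcal D_d\ge K$ when $J<\infty$. Choose $r$ with values in $[r^-,r^+]$. Let $\psi=1-r$ outside the sample points and $\psi=0$ on them, and put $U=\int\psi\,d\gamma=\gamma(\mathcal X)\int\psi\,dP$. The factor $\gamma(\mathcal X)$ is independent of $P$ and has the same distribution under both parameters. Hence the divergence for $\int\psi\,dP$ is at least that for $U$.

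By Jensen's inequality, the latter is at least $E_0U-\log E_1e^U$, where $E_i$ refers to the parameter $\eta_i+\nu$. Finally,
$$E_0U=\int(1-r)\,d\eta_0=0,\qquad-\log E_1e^U=\int\log(1-\psi)\,d(\eta_1+\nu)=\int\log r\,d\eta_1=K.\ \ ■$$

Note that $K$ is the divergence between the parameters taken in reverse order, as in the large deviation principle of Ganesh and O'Connell (2000).

Under the assumptions of Theorem 5.1, the prior and posterior values of $\mathcal D_d$ agree up to a universal factor. This qualifies Theorems 7.3 and 7.5 of Ruggeri (2010), according to which the posterior set distances tend to zero. The arguments given there treat one fixed set at a time. For $\eta_0\ne\eta_1$, the supremum $d_{\rm KL}$ stays above $J>0$, and the same exponential limit keeps the Hellinger version away from zero. Opinions on a fixed functional may well merge, but they do not merge uniformly over functionals.

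On the other hand, the set distance controls all the others.

**Corollary 5.2** Under the assumptions of Theorem 5.1, if $d_{\rm KL}(\Pi_0,\Pi_1)\le1$, then
$$\mathcal D_d(\Pi_0,\Pi_1)\le C(\beta+d)\,d_{\rm KL}(\Pi_0,\Pi_1).$$

*Proof* We have $J\le d_{\rm KL}\le1$. Hence $r$ takes its values in a fixed compact subset of $(0,\infty)$, on which $x\log x-x+1\le C\iota(x)$. Therefore $K\le C\beta J$. ■

## 6. Distance Within a Class of Processes

Let $\eta_0$ be nonatomic with mass $\beta$. Let $g:[0,\beta]\to[0,\beta]$ be continuous, convex and nondecreasing, with $g(0)=0$. Following Fortini and Ruggeri (1994), let $\Gamma_g$ be the class of the measures of mass $\beta$ whose c.f. w.r.t. $\eta_0$ is nowhere below $g$. Define $K_g$ and $J_g$ by (1), with $g$ in place of $\varphi$.

**Theorem 6.1** If $g(\beta)=\beta$, $g'(0+)>0$ and $g'(\beta-)<\infty$, then, for every $d$ and every sample,
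$$\max\{K_g,\,dJ_g\}\le\sup_{\eta_1\in\Gamma_g}\mathcal D_d(\Pi_0,\Pi_1)\le C\,(K_g+dJ_g).$$
If any of the three conditions fails, the supremum is infinite.

*Proof* Suppose that $g(\beta)=\beta$ and $\varphi\ge g$. Then $\varphi(\beta)=\beta$, and the slopes of $\varphi$ lie between $g'(0+)$ and $g'(\beta-)$, so $J\le J_g$. Also, $g'$ majorises $\varphi'$, so $K\le K_g$ by the Hardy-Littlewood-Pólya inequality. Theorem 4.2 gives the upper bound.

Since $\eta_0$ is nonatomic, there is a measurable $V:\mathcal X\to(0,\beta)$ which carries $\eta_0$ to Lebesgue measure. If $g(\beta)=\beta$, the measure $g'(V)\eta_0$ is nonatomic and has c.f. $g$. Theorem 5.1 gives the lower bound, which is infinite when either condition on the slopes fails.

If $g(\beta)<\beta$, add to $g'(V)\eta_0$ an atom of mass $\beta-g(\beta)$ at a point $x$ outside the sample. The resulting measure is in $\Gamma_g$, and the two distributions of $P(\{x\})$ are mutually singular. ■

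**Example 6.2** The $\varepsilon$-contamination class and the total variation neighbourhood have $g(\beta)<\beta$. The supremum is therefore infinite for them, however small $\varepsilon>0$ is.

**Example 6.3** Consider the density bounded class of the measures of mass $\beta$ with $|r-1|\le\delta$, where $\delta\le1/4$. It equals $\Gamma_g$ for the function $g$ with slopes $1-\delta$ and $1+\delta$ on the two halves of $[0,\beta]$, as in Example 3.3 of Ruggeri (2010). By Theorem 6.1, the supremum of $\mathcal D_d$ lies between two universal multiples of $\delta^2(\beta+d)$.

Pinsker's inequality then gives, for every sample, every convex M-functional of dimension $d$ defined under both laws, and every Borel set $H$,
$$|\Pi_1^\theta(H)-\Pi_0^\theta(H)|\le C\delta\sqrt{\beta+d}.$$
Small probabilities also remain small. Apply (15) with $t=1/2$ to the parameters $\eta_0$ and $2\eta_1-\eta_0$. If $\theta$ is defined under the three processes involved, then
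$$\Pi_1^\theta(H)\le e^{C\delta^2(\beta+d)}\,\Pi_0^\theta(H)^{1/2}.$$

## 7. Discussion

For nonatomic parameters of equal mass, the worst-case sensitivity of a convex M-functional has two sources. The term $K$ comes from the shift in the prior guess, and one linear functional already detects it. The term $J$ comes from the small atoms of the process, and each dimension contributes it once, up to a constant. Although these atoms make the processes mutually singular, a convex M-functional extracts only a bounded amount of information from them when $J<\infty$.

We have not evaluated the constant $C$, and the value produced by the proof is large. The upper bound allows atoms and unequal masses, but we have not shown it to be sharp in those cases. It would also be of interest to know whether similar bounds hold for Pólya trees or Pitman-Yor processes.

## References

Berger, J., 1994. An overview of robust Bayesian analysis. Test, 3, 5-58.

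Catalano, M., Lavenant, H., 2023. Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

Chamberlain, G., Imbens, G.W., 2003. Nonparametric applications of Bayesian inference. Journal of Business and Economic Statistics, 21, 12-18.

Chaudhuri, K., Monteleoni, C., Sarwate, A.D., 2011. Differentially private empirical risk minimization. Journal of Machine Learning Research, 12, 1069-1109.

Cifarelli, D.M., Regazzini, E., 1987. On a general definition of concentration function. Sankhyā B, 49, 307-319.

Cifarelli, D.M., Regazzini, E., 1990. Distribution functions of means of a Dirichlet process. Annals of Statistics, 18, 429-442.

Ferguson, T.S., 1973. A Bayesian analysis of some nonparametric problems. Annals of Statistics, 1, 209-230.

Fortini, S., Ruggeri, F., 1994. Concentration functions and Bayesian robustness. Journal of Statistical Planning and Inference, 40, 205-220.

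Ganesh, A.J., O'Connell, N., 2000. A large-deviation principle for Dirichlet posteriors. Bernoulli, 6, 1021-1034.

Giordano, R., Liu, R., Jordan, M.I., Broderick, T., 2023. Evaluating sensitivity to the stick-breaking prior in Bayesian nonparametrics. Bayesian Analysis, 18, 287-366.

Korwar, R.M., Hollander, M., 1973. Contributions to the theory of Dirichlet processes. Annals of Probability, 1, 705-711.

Lyddon, S., Walker, S., Holmes, C., 2018. Nonparametric learning from Bayesian models with randomized objective functions. Advances in Neural Information Processing Systems, 31.

Nguyen, X., 2016. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. Bernoulli, 22, 1535-1571.

Ruggeri, F., 2010. Nonparametric Bayesian robustness. Chilean Journal of Statistics, 1(2), 51-68.

Saha, A., Kurtek, S., 2019. Geometric sensitivity measures for Bayesian nonparametric density estimation models. Sankhyā A, 81, 104-143.

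Vaidya, P.M., 1996. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 73, 291-341.

van Erven, T., Harremoës, P., 2014. Rényi divergence and Kullback-Leibler divergence. IEEE Transactions on Information Theory, 60, 3797-3820.

Vashishtha, S., 2026. Dimension-free PAC-Bayes generalization for deep neural networks via Dirichlet processes. arXiv:2610.21340.
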